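# On the price of non-stationary sampling in overparameterized off-policy Temporal Difference learning with Gaussian features

Claude

*Autonomous unpublished manuscript*

## Abstract

A model with many more parameters than states is often expected to learn values as a table would. We measure how far this holds for linear Temporal Difference (TD) learning with Gaussian features when the sampling distribution and the target policy change over time. Let $n$ be the number of state-action pairs and $H=1/(1-\gamma)$ the horizon. We consider schedules of updates that have period $T$, update every pair, are fixed before the features are drawn, and would not overshoot on a table. As $n,H\to\infty$ with $T\ge(nH)^2$, the number of features needed to stabilize the worst such schedule is of order $H^2n\min\{n,\log T\}$. We find the exact constant in two regimes: the threshold is asymptotic to $4H^2n\log T$ when $\log(nH)\ll\log T\ll n$, and to $\frac4\pi H^2n^2$ when $T\ge3^nH$. The lower bounds use only rank one transition matrices.

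## 1 Introduction

A table of values can be updated in any order. As long as each entry keeps being refreshed, Bellman updates converge. This principle underlies asynchronous dynamic programming (Chazan & Miranker, 1969; Bertsekas & Tsitsiklis, 1989). With function approximation, updating one value moves the others, and off-policy TD learning (Sutton, 1988) can diverge (Baird, 1995). Having more parameters than states does not in itself prevent this (Xiao et al., 2021; Che et al., 2024; Wu et al., 2025).

Random features are a more hopeful case, because they become orthogonal as their number $p$ grows. For uniform sampling on well-connected random graphs, Thomas (2022) describes the spectrum of the TD operator by a spiked Marchenko-Pastur law, and concludes that TD is comparable to its tabular version when $\rho=p/n$ is large. That paper also identifies a danger of non-stationary sampling: when fewer states are visited, a fixed step size can become too large. We ask how large $\rho$ must be for the comparison with a table to survive non-stationarity, once the step size is under control.

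Our contributions, for Gaussian features and step sizes that do not overshoot, are: **1)** we prove that $O(H^2n\log(nT))$ features stabilize, with high probability, any schedule of period $T$ that is fixed in advance and updates every pair, and **2)** that this many features keep TD close to tabular TD for $T$ steps of any fixed schedule. We then show that **3)** with a fixed policy, cycling through four sampling distributions can cause divergence however small the step size, if the phases are long and $1\ll\rho=O(H^2)$. Finally, letting the policy change too, **4)** we construct schedules which match our upper bounds as $n,H\to\infty$ with $T\ge(nH)^2$, including the leading constant in two ranges of $T$ (Theorem 4.1). All proofs are in the appendix.

## 2 Background

### 2.1 Value estimation along a schedule

**Schedules:** There are $n\ge2$ state-action pairs, the discount is $\gamma\in[0,1)$, and $H=1/(1-\gamma)$. The feature matrix $\Phi\in\mathbb R^{n\times p}$ has i.i.d. standard Gaussian entries, with $p\ge n$. The TD(0) update is

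$$\theta_{t+1}=\theta_t+\eta_t\Phi^\top\Xi_t\,(r_t+\gamma P_t\Phi\theta_t-\Phi\theta_t),\tag{1}$$

where the diagonal matrix $\Xi_t$ holds the sampling distribution and $P_t$ is the transition matrix of the current target policy. Put $D_t=p\eta_t\Xi_t$. The rows of $\Phi$ have squared norm about $p$, so $D_t(i,i)$ is the step size felt by pair $i$.

**Definition 1** (Schedules). *A schedule is a sequence $(D_t,P_t)_{t\ge0}$ in which $D_t$ is diagonal with entries in $[0,1]$ and $P_t$ is row-stochastic. It is $T$-periodic if it repeats every $T$ steps and each pair $i$ has $D_t(i,i)>0$ for some $t$.*

Unless stated otherwise, schedules and rewards do not depend on $\Phi$. In the model of Thomas (2022, Section 4.4), $D_t$ is a multiple of the indicator of the visited set. Sampled TD(0) is also covered: a transition $i\to j$ corresponds to $D_t=\alpha e_ie_i^\top$ and $P_t=\mathbf 1e_j^\top$.

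**Stability:** Write $K=\Phi\Phi^\top/p=I+E$ and $W_t=I-\gamma P_t$. As $K$ is almost surely invertible, the values can be written $q_t=\Phi\theta_t=Ka_t$, and (1) becomes

$$a_{t+1}=a_t+D_t(r_t-W_ta_t)-D_tW_tEa_t.\tag{2}$$

The *period map* is the product of the matrices $I-D_tW_tK$ over one period. A periodic schedule is *stable* if this map has spectral radius below 1, and *diverges* if the spectral radius is above 1. With a fixed policy and fixed rewards, stability implies $q_t\to q^\pi$.

### 2.2 The tabular case

Setting $E=0$ in (2) gives tabular TD, whose iterates we call $\bar q_t$. The matrices $G_t=I-D_tW_t$ are nonnegative and satisfy $G_t\mathbf 1=\mathbf 1-D_t\mathbf 1/H$. With $G_{t,s}=G_{t-1}\cdots G_s$ and $G_{t,t}=I$, telescoping gives

$$\sum_{s<t}G_{t,s+1}D_s\mathbf 1=H(\mathbf 1-G_{t,0}\mathbf 1).\tag{3}$$

For a $T$-periodic schedule, the last update of pair $i$ contributes a positive amount to coordinate $i$ of the left side at $t=T$. Hence $\|G_{T,0}\|_\infty<1$, and a table is stable under every periodic schedule.

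### 2.3 Random matrices

The singular values of $\Phi$ lie within $\sqrt n+x$ of $\sqrt p$ with probability at least $1-2e^{-x^2/2}$ (Davidson & Szarek, 2001). Thus, when $n$ and $p/n$ tend to infinity, with probability tending to one,

$$\|E\|_2\le3\sqrt{n/p}.\tag{4}$$

We also use Wick's formula, Gaussian concentration and the Sudakov-Fernique comparison of Gaussian maxima.

## 3 Stability of TD: from tables to Wishart matrices

### 3.1 A moment inequality

Expanding (2) in powers of $E$ produces products of terms $w^\top Ee_i$, where $w$ is a row of some $W_t$. These rows belong to

$$\mathcal W=\{w\in\mathbb R^n:\|w\|_\infty\le1,\ \|w\|_1\le2\}.$$

The schedule can make each $w$ depend on the earlier indices in an arbitrary way. The following estimate allows for this.

**Lemma 3.1.** *Let $\beta=mn/p\le1/2$. For $j=1,\dots,m$, let $w_j\in\mathcal W$ be any deterministic function of $i_1,\dots,i_{j-1}$. Then*

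$$\sum_{i_1,\dots,i_m}\Big|\mathbb E\prod_{j=1}^mw_j^\top Ee_{i_j}\Big|\le\mu_m:=2n\Big[\Big(1+\frac4{\sqrt{\log n}}+9\beta^{1/6}\Big)\sqrt{\frac{2\beta}e}\Big]^m.$$

### 3.2 Schedules fixed in advance

We apply the lemma to a matrix which describes the whole trajectory. As in Geman (1986), we control this matrix through one of its high powers.

**Proposition 3.1** (Stability). *Let $k\ge1$ be an integer and $\chi=4/\sqrt{\log n}+9H^{-1/3}$. If*

$$\boxed{p\ge4(1+\chi)^2H^2nk}$$

*then each $T$-periodic schedule is stable with probability at least $1-5k^2n^4Te^{-k}$.*

No lower bound on the sampling probabilities and no mixing assumption are needed. Without periodicity, the same method compares the iterates themselves.

**Proposition 3.2** (Tracking a table). *There is an absolute constant $c_0$ with the following property. Fix a schedule, rewards, $T\ge1$ and $\varepsilon,\delta\in(0,1)$, and let $\theta_0=0$ and $\bar q_0=0$. If $p\ge c_0\varepsilon^{-2}H^2n\log(nT/\delta)$, then with probability at least $1-\delta$,*

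$$\max_{t\le T}\|q_t-\bar q_t\|_\infty\le\varepsilon\max_{t\le T}\|\bar q_t\|_\infty.$$

Random projections have been analyzed before in value estimation (Ghavamzadeh et al., 2010; Bellemare et al., 2012), and Brellmann et al. (2024) study double descent for LSTD. Those results concern the accuracy of the solution for a given policy. Proposition 3.2 controls every iterate along an arbitrary off-policy stream.

### 3.3 Schedules that depend on the features

The closest guarantee we know for changing distributions is due to Achiam et al. (2019, Theorems 2 and 3). They make each update a contraction by requiring

$$(1+\gamma)\sum_{j\ne i}|K_{ij}|\xi_j\le(1-\gamma)K_{ii}\xi_i\quad\text{for all }i,$$

where $\xi$ is the sampling distribution. For Gaussian features, uniform sampling and $\gamma$ near 1, this takes about $\frac8\pi H^2n^2$ features. It fails whenever some pair is not sampled. Applying their diagonal dominance idea to $a_t$ instead of $q_t$ removes the dependence on $\xi$.

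**Proposition 3.3.** *Fix $\delta>0$ and let $n\to\infty$ with $p\ge(4/\pi+\delta)H^2n^2$. With probability tending to one, all periodic schedules are stable simultaneously, including those chosen after seeing $\Phi$.*

## 4 Diverging with Temporal Difference learning

Switching between stable linear systems can create instability (Liberzon, 2003), and Lee & Lim (2026) analyze linear Q-learning as a switched system. Our task is to produce such an instability when the features are random, nearly orthogonal and unknown to the schedule.

### 4.1 A fixed policy

Consider the deterministic chain with a triangle $0\to1\to2\to0$, in which every pair of the remaining set $B$ leads to $0$. The *cyclic schedule* visits $V=\{1\},\{2\},\{0\},B$ in turn. Each phase lasts $L$ steps and uses $D_t=\alpha\,\mathrm{diag}(\mathbf 1_V)$. All pairs therefore receive the same total step size.

**Proposition 4.1.** *Let $n,H,\rho\to\infty$ with $\rho/H^2\to\tau\in[0,\infty)$, and let $g$ be standard Gaussian.*

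1. *With probability tending to one, TD with stationary uniform sampling converges on this chain for all small enough step sizes, and each phase, run alone, converges for every $\alpha\in(0,1]$.*
2. *With probability at least $\mathbb P(g>\sqrt{9\tau/8})-o(1)$, for every $\alpha\in(0,1]$ the cyclic schedule diverges once $L$ is large enough.*

Unlike the instability described by Thomas (2022), this one involves no overshooting. The values on $B$ change sign at every period. Through the features, they push the triangle by a relative amount of order $\rho^{-1/2}$, in step with its own oscillation. Discounting damps that oscillation only at a rate of order $1/H$.

### 4.2 A changing policy

A schedule can strengthen the push by writing a sign pattern $u$ on $B$ which is correlated with a difference of two rows of $E$. It does not know $E$, but it can try many patterns and add up the outcomes. The best correlation available from $e^\ell$ patterns is

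$$\omega(\ell)=\max\Big\{\mathbb E\max_{u\in U}g^\top u:\ U\subset\{\pm1\}^{n-6},\ |U|\le e^\ell\Big\},$$

where $g$ is now a standard Gaussian vector.

**Lemma 4.1.** *Let $\ell\to\infty$ with $\ell\le n$. Eventually $\frac14\sqrt{n\ell}\le\omega(\ell)\le\sqrt{2n\ell}$. If $\ell=o(n)$, then $\omega(\ell)\sim\sqrt{2n\ell}$. Moreover $\omega(n)=\sqrt{2/\pi}\,(n-6)$.*

**Proposition 4.2** (Divergence). *Fix $\delta\in(0,1)$. Let $n,H,\rho,\ell\to\infty$ with $\ell\le n$, $T/(H\ell e^\ell)\to\infty$ and*

$$\boxed{p\le(2-\delta)H^2\omega(\ell)^2}$$

*Then some $T$-periodic schedule, fixed before $\Phi$ is drawn, diverges with probability tending to one. Each of its sampling distributions is uniform on a set, and each of its transition matrices has the form $\mathbf 1e_j^\top$.*

These transition matrices come from the deterministic policies of a single MDP with one state and $n$ actions. They have exactly the rank one form $\mathbf 1d_\pi^\top$ used by Thomas (2022), although $d_\pi$ is here a point mass.

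### 4.3 The price of non-stationarity

Let $p^*(n,\gamma,T)$ be the least $p_0\ge n$ such that, for every $p\ge p_0$, each $T$-periodic schedule is stable with probability at least $1/2$.

**Theorem 4.1.** *Let $n\to\infty$ and $H\to\infty$. Then*

$$\boxed{p^*=\begin{cases}\Theta\big(H^2n\min\{n,\log T\}\big)&\text{if }T\ge(nH)^2,\\[2pt](4+o(1))\,H^2n\log T&\text{if }\log(nH)\ll\log T\ll n,\\[2pt](4/\pi+o(1))\,H^2n^2&\text{if }T\ge3^nH.\end{cases}}$$

In the last two cases the proof gives a sharp transition. At any fixed multiple of the threshold greater than 1, the worst-case probability of stability tends to one. At any fixed positive multiple less than 1, it tends to zero.

## 5 Conclusion

We have determined, in the regimes of Theorem 4.1, how many Gaussian features TD needs to share a table's indifference to the order of updates. The ratio $p/n$ must be of order $H^2\log T$, until it saturates at order $H^2n$. At that point diagonal dominance is asymptotically optimal.

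These are worst-case results, and we report no experiments. Three questions remain: (i) the constant when $\log T$ is a small fixed multiple of $n$, (ii) whether the factor $\log T$ is needed when the target policy is fixed, and (iii) the threshold for schedules generated by a learning agent, to which Propositions 3.1 and 3.2 do not apply.

## References

- Achiam, J., Knight, E., Abbeel, P. (2019). Towards characterizing divergence in deep Q-learning. arXiv:1903.08894.
- Baird, L. (1995). Residual algorithms: reinforcement learning with function approximation. *ICML*.
- Bellemare, M., Veness, J., Bowling, M. (2012). Sketch-based linear value function approximation. *NeurIPS*.
- Bertsekas, D., Tsitsiklis, J. (1989). *Parallel and Distributed Computation*. Prentice Hall.
- Brellmann, D., Berthier, E., Filliat, D., Frehse, G. (2024). On double descent in reinforcement learning with LSTD and random features. *ICLR*.
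- Chazan, D., Miranker, W. (1969). Chaotic relaxation. *Linear Algebra Appl.* 2.
- Che, F., et al. (2024). Target networks and over-parameterization stabilize off-policy bootstrapping with function approximation. *ICML*.
- Davidson, K., Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1.
- Geman, S. (1986). The spectral radius of large random matrices. *Ann. Probab.* 14.
- Ghavamzadeh, M., Lazaric, A., Maillard, O.-A., Munos, R. (2010). LSTD with random projections. *NeurIPS*.
- Lee, D., Lim, H.-D. (2026). A switching system theory of Q-learning with linear function approximation. arXiv:2605.11021.
- Liberzon, D. (2003). *Switching in Systems and Control*. Birkhäuser.
- Sutton, R. (1988). Learning to predict by the methods of temporal differences. *Machine Learning* 3.
- Thomas, V. (2022). On the role of overparameterization in off-policy Temporal Difference learning with linear function approximation. *NeurIPS*.
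- Wu, Z., Greenwald, A., Parr, R. (2025). A unifying view of linear function approximation in off-policy reinforcement learning through matrix splitting and preconditioning. *NeurIPS*.
- Xiao, C., et al. (2021). Understanding and leveraging overparameterization in recursive value estimation. *ICLR 2022*.

# A Appendix: Proofs

## A.1 Moments

**Proof of Lemma 3.1.** If $\phi_1,\dots,\phi_p$ are the columns of $\Phi$, then

$$w^\top Ee_i=\frac1p\sum_{h=1}^p\big(\langle w,\phi_h\rangle\langle e_i,\phi_h\rangle-\langle w,e_i\rangle\big).$$

Say that $w_j$ and $e_{i_j}$ sit at *position* $j$. Wick's formula gives

$$\mathbb E\prod_jw_j^\top Ee_{i_j}=\sum_\pi p^{c(\pi)-m}\prod_{\{x,y\}\in\pi}\langle x,y\rangle.$$

Here $\pi$ runs over the perfect matchings of the $2m$ vectors which never link two vectors at the same position. The links split the positions into $c(\pi)$ cycles, and the column index is constant along each cycle. Call a cycle on two positions $j<j'$ *parallel* if it links $w_j$ to $w_{j'}$, and *crossed* otherwise. Call all other cycles *long*.

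We take absolute values, charge each inner product to the later of its two positions, and sum over $i_m,i_{m-1},\dots$ in that order. We use the following rule: if $f_j\ge0$ depends only on $i_1,\dots,i_j$ and always satisfies $\sum_{i_j}f_j\le b_j$, then $\sum\prod_jf_j\le\prod_jb_j$. The rule remains valid when some indices are frozen.

Fix the sets of parallel, crossed and long positions, of sizes $2r_1$, $2r_2$ and $r_3$. Fix $\pi$ on the parallel and long positions. Fix the set $O$ of earlier positions of the crossed cycles, and freeze $(i_j)_{j\in O}$. Let $M$ be the largest multiplicity of a value among the frozen indices.

- A parallel cycle costs $n$ at its first position and at most $|\langle w_j,w_{j'}\rangle|\le2$ at its second.
- In a long cycle of length $h$, each link costs at most 2, including the sum over $i_j$ when its later vector is $e_{i_j}$. Each $e_{i_j}$ linked to a later position costs $n$. This cannot occur at the last position, so the cycle costs at most $2^hn^{h-1}$.
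- The sum over the crossed matchings is at most the product, over crossed positions $j'\notin O$, of $f_{j'}=\sum_{j\in O,\,j<j'}|w_{j'}(i_j)|\,|w_j(i_{j'})|$. Each of these satisfies $\sum_{i_{j'}}f_{j'}\le4M$.

We now sum over the choices made within each of the three sets, and include the powers of $p$.

The parallel positions contribute at most

$$(2r_1-1)!!\,(2n/p)^{r_1}\le\sqrt2\,(2\beta/e)^{r_1}.$$

The number of matchings on $r_3$ positions with $c$ cycles is at most the coefficient of $x^c$ in $\prod_{j=0}^{r_3-1}(x+2j)$, hence at most $\binom{r_3}c(2r_3)^{r_3-c}$. Since $2\beta\le1$, the long positions contribute at most

$$2^{r_3}\sum_{c\le r_3/3}\binom{r_3}c(2\beta)^{r_3-c}\le(7\beta^{2/3})^{r_3}.$$

For the crossed positions, write $r=r_2$ and treat the frozen indices as independent and uniform. If $Z$ is binomial with parameters $r$ and $1/n$, then $Z^r\le(r/(e\log n))^rn^Z$ and $\mathbb E\,n^Z\le2^r$. Therefore $\mathbb EM^r\le n(r/\log n)^r$. There are at most $4^r$ choices of $O$, so the contribution is at most

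$$4^r(4n/p)^r\,\mathbb EM^r\le n(8\beta/\log n)^r.$$

Summing over the three sets by the multinomial theorem gives

$$\sqrt2\,n\Big(\sqrt{2\beta/e}+\sqrt{8\beta/\log n}+7\beta^{2/3}\Big)^m\le\mu_m.\qquad\square$$

Consider square matrices indexed by couples $v=(s,i)$, with $s$ in a finite set and $1\le i\le n$. Call such a matrix $X$ *admissible* if

$$X_{v,(s,i)}=\sum_hc_{v,s,h}\,w_{v,s,h}^\top Ee_i,\qquad\sum_{s,h}|c_{v,s,h}|\le H,$$

for deterministic $c_{v,s,h}\in\mathbb C$ and $w_{v,s,h}\in\mathcal W$.

**Lemma A.1.** *If $X$ is admissible and $jb\le p/(2n)$, then for every $v$,*

$$\sum_{v_1,\dots,v_b}\Big|\mathbb E\prod_{r=1}^b(X^j)_{v,v_r}\Big|\le H^{jb}\mu_{jb}.$$

*The same holds if some factors are conjugated.*

*Proof.* Expand the product into $b$ paths of length $j$ from $v$, and read them one after another. Each step first chooses $(s,h)$, which determines $c$ and $w$, and then chooses $i$. Working backwards, bound each weighted sum over $(s,h)$ by $H$ times the maximum over $(s,h)$. The maximizing choices make each $w$ a function of the earlier indices $i$, so Lemma 3.1 applies. $\square$

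## A.2 Stability and tracking

**Proof of Proposition 3.1.** Take zero rewards. If the schedule is not stable, (2) has a nonzero complex solution with $a_0=za_T$ for some $|z|\le1$. By (2),

$$a_t=G_{t,0}a_0-\sum_{s<t}G_{t,s+1}D_sW_sEa_s.$$

Solving for $a_0$ at $t=T$ and substituting gives $a_t=-\sum_{s<T}C_{t,s}(z)W_sEa_s$ for $0\le t<T$, where

$$C_{t,s}(z)=\big[1_{s<t}\,G_{t,s+1}+zG_{t,0}(I-zG_{T,0})^{-1}G_{T,s+1}\big]D_s.$$

Write this system as $a=X(z)a$, with $X(z)$ of size $nT$. Entrywise $|C_{t,s}(z)|\le C_{t,s}(1)$, and (3) gives $\sum_sC_{t,s}(1)\mathbf 1=H\mathbf 1$. So $X(z)$ is admissible for each fixed $z$.

For $m=2k$, the hypothesis gives $2\beta(1+\chi)^2H^2\le1$. Hence $\beta\le1/2$, $\beta^{1/6}\le H^{-1/3}$ and $H^{2k}\mu_{2k}\le2ne^{-k}$. Lemma A.1 with $b=2$ yields

$$\mathbb E\|X(z)^k\|_F^2\le2n^2Te^{-k}.$$

It remains to treat all $z$ at once, for which we use Fekete points. For every $\Phi$, the entries of $X(z)^k$ belong to the space of functions $f(z)/\det(I-zG_{T,0})^k$ with $f$ a polynomial of degree at most $kn$. This space is deterministic and has dimension $d=kn+1$. Take a basis $(f_i)$ and choose $z_1,\dots,z_d$ in the closed unit disc to maximize $|\det(f_i(z_j))|$. By Cramer's rule, $X(z)^k$ is a combination of the $X(z_j)^k$ with coefficients of modulus at most 1.

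If $X(z)$ has eigenvalue 1, it follows that $\sum_j\|X(z_j)^k\|_F\ge1$. This has probability at most $2d^2n^2Te^{-k}\le5k^2n^4Te^{-k}$. $\square$

**Proof of Proposition 3.2.** By (2), $a_t=\bar q_t-\sum_{s<t}G_{t,s+1}D_sW_sEa_s$. Stack $a_0,\dots,a_T$ and $Ea_0,\dots,Ea_T$ into a vector $y$ of length $N=2n(T+1)$. Let $\bar y$ consist of $\bar q_0,\dots,\bar q_T$ followed by zeros. Then $y=\bar y+Xy$, where $X$ is admissible by (3) and because $e_i\in\mathcal W$.

Put $\varepsilon'=\varepsilon/10$ and $k=\lceil2\log(N/\delta)\rceil$. If $c_0$ is large enough, then $4k\le p/(2n)$ and $H^m\mu_m\le2n(\varepsilon'/e)^m$ for $2k\le m\le4k$. For $1\le j<k$, Lemma A.1 with $b=2\lceil k/j\rceil$ and Markov's inequality give

$$\mathbb P\big(|(X^j\bar y)_v|>(\varepsilon')^j\|\bar y\|_\infty\big)\le2ne^{-2k}.$$

With $j=k$ and $b=2$, the lemma and Cauchy-Schwarz on each row give $\mathbb P(\|X^k\|_\infty>\varepsilon')\le2nN^2e^{-2k}$. The union of all these events has probability at most $2n(kN+N^2)e^{-2k}\le\delta$.

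Outside this union, the identity $y=\sum_{j<k}X^j\bar y+X^ky$ gives $\|y-\bar y\|_\infty\le3\varepsilon'\|\bar y\|_\infty$. Since $q_t=a_t+Ea_t$, the claim follows. $\square$

**Proof of Proposition 3.3.** With probability tending to one, all entries of $E$ are $O(\sqrt{\log n/p})$. For $w=e_i-\gamma e_j$, we then have $w^\top Kw\le2+o(1)$, and coordinates $i$ and $j$ of $Ew$ are $o(n/\sqrt p)$.

Given rows $i$ and $j$ of $\Phi$, the other coordinates of $Ew$ are independent centered Gaussians of variance $w^\top Kw/p$. Their absolute values sum to more than $(\sqrt{2/\pi}\,n+n^{3/4})\sqrt{w^\top Kw/p}$ with probability at most $e^{-\sqrt n/2}$. A union bound gives, with probability tending to one,

$$\max_{i,j}\|E(e_i-\gamma e_j)\|_1\le(1+o(1))\frac{2n}{\sqrt{\pi p}}<1-\gamma.$$

Every row of every $W_t$ is a convex combination of these vectors $w$. So there are $\gamma'<1$ and stochastic matrices $P_t'$ with $|\gamma P_t-W_tE|\le\gamma'P_t'$ entrywise. Thus $|I-D_tW_tK|\le I-D_t(I-\gamma'P_t')$. The period map is dominated by a tabular one, whose norm is below 1 by Section 2.2. $\square$

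## A.3 The triangle

**Proof of Proposition 4.1.** Let $\sigma=\sqrt{n/p}$ and $C=\{0,1,2\}$. In this proof, orders of magnitude hold in probability. We have $\|E\|_2\le3\sigma$ by (4), and $E_{CC}=O(p^{-1/2})=o(\sigma)$.

*Stationary sampling.* Since $P^4=P$, the matrix $P$ is diagonalizable. Its nonzero eigenvalues are the three cube roots of unity. Their projectors are $v_ku_k^\top$, where $\|v_k\|_\infty=\|u_k\|_1=1$ and $u_k$ is supported on $C$. The corresponding eigenvalues of $W=I-\gamma P$ have argument at most $\pi/6$ in absolute value. Hence, for $\operatorname{Re}z\ge0$,

$$(W+z)^{-1}W=\frac I{1+z}+\sum_kf_k(z)v_ku_k^\top,\qquad|f_k(z)|\le3.$$

Now $z+WK=(W+z)(I+(W+z)^{-1}WE)$. By the matrix determinant lemma, this is invertible if the nine numbers $u_j^\top E(I+E/(1+z))^{-1}v_k$ have modulus below $1/9$. They are bounded by $\sum_{r\ge1}|u_j^\top E^rv_k|$, uniformly in $z$.

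Changing the sign of a row of $\Phi$ preserves its law and $\|E\|_2$. The entries of a row of $E^r$ are therefore orthogonal in $L^2$ on the event (4). On that event $u_j^\top E^rv_k$ has $L^2$ norm at most $(3\sigma)^r$, so the sum is $O(\sigma)$. All eigenvalues of $WK$ thus have positive real part, with probability tending to one.

*Single phases.* In phase $V$, the iteration matrix on $a_V$ is $I-\alpha(WK)_{VV}$. For singletons, $(WK)_{VV}=1+O(\sigma)$. For $V=B$, it equals $I+E_{BB}-\gamma\mathbf 1E_{0B}$. An eigenvalue $1+z$ with $|z|\ge1/2$ would imply

$$1=\gamma|E_{0B}(z-E_{BB})^{-1}\mathbf 1|\le\sum_{r\ge0}2^{r+1}|E_{0B}E_{BB}^r\mathbf 1|.$$

Given the rows $\Phi_B$, the vector $E_{0B}$ is centered Gaussian with covariance $K_{BB}/p$, so the right side is $O(\sigma)$. Thus, with probability tending to one, every phase converges for every $\alpha\in(0,1]$. Its limit solves the Bellman equations on $V$ and does not depend on $\alpha$. This proves the first claim.

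*The cycle.* Take zero rewards and replace each phase by its limit. After phase $B$, the state is determined by $x=a_C$, through $a_B=K_{BB}^{-1}(\gamma q_0\mathbf 1-E_{BC}x)$. Let $\zeta=E_{CB}K_{BB}^{-1}\mathbf 1$. Conditioning on $\Phi_B$ shows that $\zeta/\sigma$ converges in law to a standard Gaussian vector. It follows that $q_0=x_0+o(1)\|x\|$ and $E_{CB}a_B=\zeta x_0+o(\sigma)\|x\|$.

The next three phases leave $a_B$ unchanged. With $\Delta=\zeta_0-\zeta_2$, they give, up to errors $o(\sigma)\|x\|$,

$$x_1'=\gamma x_2+(\zeta_2-\zeta_1)x_0,\qquad x_2'=(\gamma+\Delta)x_0,\qquad x_0'=\gamma^2x_2-\Delta x_0.$$

The displayed map has characteristic polynomial $\lambda(\lambda^2+\Delta\lambda-\gamma^2(\gamma+\Delta))$, and tends to a matrix with simple eigenvalues $0,1,-1$. Since $1/(H\sigma)\to\sqrt\tau$, the limiting period map has an eigenvalue

$$-\Big(1+\Delta-\frac3{2H}\Big)+o(\sigma).$$

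Its modulus exceeds 1 with probability tending to $\mathbb P(\sqrt2\,g>\frac32\sqrt\tau)$. The second claim follows from continuity of the spectral radius as $L\to\infty$. $\square$

## A.4 Sign patterns

**Proof of Lemma 4.1.** The upper bound is the usual bound on a maximum of $e^\ell$ Gaussians. Taking all sign vectors gives the value of $\omega(n)$.

For the general lower bound, split the coordinates into $\lfloor\ell/2\rfloor$ groups of size at least $n/(2\ell)$, and take the patterns that are constant on each group. Their expected maximum is at least $\sqrt{2/\pi}\,\lfloor\ell/2\rfloor\sqrt{n/(2\ell)}$, which eventually exceeds $\frac14\sqrt{n\ell}$.

By Hoeffding's inequality, $\lfloor e^\ell\rfloor$ random patterns have all pairwise inner products at most $3\sqrt{n\ell}$ with positive probability. When $\ell=o(n)$ this bound is $o(n)$. Sudakov-Fernique comparison with independent Gaussians then gives $\omega(\ell)\ge(1-o(1))\sqrt{2n\ell}$. $\square$

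## A.5 The divergent schedule

**Proof of Proposition 4.2.** Split the pairs into a core $C=\{0,1,2,3,+,-\}$ and a bulk $B$, and write $x=a_C$. The signal is carried by $+$ and $-$ and amplified on $1$ and $2$. Pair $3$ is temporary storage, and pair $0$ accumulates the outcomes of the trials. Rewards are zero.

Write $[V\leftarrow j]$ for the step with $D=\mathrm{diag}(\mathbf 1_V)$ and $P=\mathbf 1e_j^\top$. It adds $\gamma q_j-q_i$ to $a_i$ for each $i\in V$.

Put $\sigma=\sqrt{n\ell/p}$. We may assume $\sigma\to0$. Indeed, let $\varepsilon=\max\{1/H,\rho^{-1/2}\}$. If $\sigma^2>\varepsilon$, decrease $\ell$ to $\varepsilon\rho$, which still tends to infinity. Then $H^2\omega(\ell)^2/p\ge H/16$ by Lemma 4.1, so the hypotheses remain true. That lemma also gives $H\sigma\ge1/2$.

Fix a set $U$ attaining $\omega(\ell)$. For $u\in U$, let $S$ and $S'$ be the subsets of $B$ on which $u$ equals $1$ and $-1$, with coordinate projectors $\Pi$ and $\Pi'$.

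**Step 1: a good event.** By (4), we may assume $\|E\|_2\le3\sigma/\sqrt\ell=o(\sigma)$. Put $s_u=(E_{2B}-E_{1B})u$. Given rows 1 and 2 of $\Phi$, the entries of $E_{2B}-E_{1B}$ are independent centered Gaussians, whose common variance is $(2+o(1))/p$ in probability. The variable $\max_ug^\top u$ has variance at most $n=o(\omega(\ell)^2)$. Thus $\max_us_u=(1+o(1))\sqrt{2/p}\,\omega(\ell)$ in probability. The hypothesis on $p$ and Lemma 4.1 give, with probability tending to one,

$$\max_us_u\ge1/H+\delta\sigma/12.\tag{5}$$

Let $F_u=\Pi'-\Pi E_{BB}$ and $\Gamma_u=(\Pi-\Pi'E_{BB})F_u$. Then $\|F_u\|_2\le2$ and $\|\Gamma_u\|_2\le3\|E\|_2\le\sigma/4$. To measure the present and future effect of a bulk vector on the core, define the seminorm

$$\mathcal N(b)=\sup\ \sigma^{-k}\,|E_{cB}Z\,\Gamma_{u_1}\cdots\Gamma_{u_k}b|.$$

The supremum is over $k\ge0$, $c\in C$, $u_1,\dots,u_k\in U$ and $Z\in\{I\}\cup\{F_u:u\in U\}$. Directly from the definition,

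$$\mathcal N(\Gamma_ub)\le\sigma\mathcal N(b),\qquad\mathcal N(b)\le\sigma\|b\|_2.\tag{6}$$

Now let $b$ range over the vectors $\mathbf 1_S$, $\mathbf 1_{S'}$ and $\Pi'E_{BB}\mathbf 1_S$, for all $u\in U$. For each $k$, this gives at most $36e^{(k+2)\ell}$ variables $E_{cB}y$, with $y=Z\Gamma_{u_1}\cdots\Gamma_{u_k}b$. Given $\Phi_B$, each is centered Gaussian with variance $y^\top K_{BB}y/p$. With probability tending to one, for all $k$, each is within $4\sqrt{(k+1)\ell}$ standard deviations of zero. Hence $\mathcal N(b)\le12\sqrt{\ell/p}\,\|b\|_2$ for these $b$, and

$$\mathcal N(\mathbf 1_S),\ \mathcal N(\mathbf 1_{S'})\le12\sigma,\qquad\mathcal N(\Pi'E_{BB}\mathbf 1_S)=o(\sigma),\qquad|s_u|\le48\sigma.\tag{7}$$

The rest of the proof is deterministic on this event. All error terms are uniform in the state and the pattern. Define the *amplitude* of a state by

$$A=\max\{\|x\|_\infty,\ \mathcal N(a_B)/(48\sigma)\}.$$

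In particular $q_c=x_c+O(\sigma A)$ for $c\in C$.

**Step 2: moves.** For the current pattern $u$ and core pairs $i,k,j,j'$, the move $\langle i\leftarrow k\mid j,j'\rangle$ consists of the three steps

$$[S\leftarrow j],\qquad[S'\leftarrow j'],\qquad[\{i\}\leftarrow k].$$

After the first step, the bulk vector is $F_ua_B+\gamma q_j\mathbf 1_S-\Pi E_{BC}x$. By (6) and (7), the core values at that time are still $\tilde q_c=x_c+O(\sigma A)$. After the second step, the bulk vector is

$$a_B'=\Gamma_ua_B+\gamma q_j(\mathbf 1_S-\Pi'E_{BB}\mathbf 1_S)+\gamma\tilde q_{j'}\mathbf 1_{S'}+b,\qquad\|b\|_2=o(A).$$

Using (6), (7) and $\gamma\to1$, we obtain $\mathcal N(a_B'-x_j\mathbf 1_S-x_{j'}\mathbf 1_{S'})=o(\sigma A)$. The third step changes only $x_i$, so

$$x_i'=\gamma x_k+(E_{kB}-E_{iB})(x_j\mathbf 1_S+x_{j'}\mathbf 1_{S'})+o(\sigma A),\tag{8}$$

$$\mathcal N(a_B')/(48\sigma)\le\|x\|_\infty/2+o(A).\tag{9}$$

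A move therefore multiplies $A$ by at most $1+O(\sigma)$. We call the move with $j=j'=0$ a *copy* and write it $\langle i\leftarrow k\rangle$. It gives $x_i'=x_k+o(A)$.

**Step 3: rounds.** Let $J=\lfloor1/(400\sigma)\rfloor$. A round is the following sequence:

1. $\langle2\leftarrow+\rangle$, then $J$ repetitions of $\langle1\leftarrow2\mid+,-\rangle\langle2\leftarrow1\mid-,+\rangle$, then $\langle3\leftarrow2\rangle$.
2. $\langle2\leftarrow-\rangle$, then $J$ repetitions of $\langle1\leftarrow2\mid-,+\rangle\langle2\leftarrow1\mid+,-\rangle$, then $\langle-\leftarrow2\rangle$.
3. $\langle+\leftarrow3\rangle$.

Let $A$ be the amplitude at the start of the round. As $J\sigma=O(1)$, the amplitude stays $O(A)$ throughout. Write $x_\pm=m\pm y$. By (8), each repetition in the first line maps $x_2$ to

$$\gamma^2x_2+2s_uy+o(\sigma A).$$

In the second line, the sign of $2s_uy$ is reversed. Summing over the repetitions, a round gives

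$$m'=\gamma^{2J}m+o(A),\qquad y'=\lambda_uy+o(A),\qquad\lambda_u=1+\big(2s_u-(1-\gamma^2)\big)\sum_{r=0}^{J-1}\gamma^{2r}.\tag{10}$$

At the end, $x_0$ is unchanged, and each of $x_1,x_2,x_3$ is within $o(A)$ of $x_+'$ or $x_-'$. With (9), this gives

$$A'\le\max\{|x_0|,\ |m'|+|y'|,\ A/2\}+o(A).\tag{11}$$

Since $H\sigma\ge1/2$, we have $\gamma^{2J}\ge0.99$. By (7), every $\lambda_u$ lies in $[3/4,5/4]$. By (5), the best pattern has $\lambda_u\ge1+8\nu$, where $\nu=\delta/20000$.

**Step 4: trials.** Put $R=\lceil\ell/\nu\rceil$ and $\alpha=e^{-\ell}(1+2\nu)^{-R}/12$. The trial of $u$ consists of:

1. $2R+5$ passes, each of which copies pair $0$ into the five other core pairs;
2. $\lceil H\ell\rceil$ steps $[\{-\}\leftarrow-]$;
3. $R$ rounds;
4. one step $[\{0\}\leftarrow+]$, with $D$ multiplied by $\alpha$.

Suppose that a trial starts with

$$x_0>0,\qquad A\le2^{R+2}x_0,\tag{12}$$

and rescale so that $x_0=1$. By (8) and (9), a pass gives $A'\le\max\{1,A/2\}+o(A)$. If $A\ge2$, this is at most $0.6A$. If $A\le2$, the pass leaves the amplitude and all core entries equal to $1+o(1)$. The latter therefore holds at the end of part 1.

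In part 2 only $x_-$ changes, and each step multiplies $q_-=K_{--}x_-+o(1)$ by $1-K_{--}/H$. So $x_-$ becomes $o(1)$. The rounds thus begin with $m,y=1/2+o(1)$ and $A=1+o(1)$. Part 4 will add $\alpha(x_+-1+o(A))$ to $x_0$, with $x_+$ and $A$ evaluated after the rounds. There are two cases.

*Case $\lambda_u\le1+\nu$.* Since $|m|+|y|\le A$, (10) and (11) show that each round multiplies $A$ by at most $1+2\nu$. The new value of $x_0$ is at least $1-6\alpha(1+2\nu)^R=1-e^{-\ell}/2$.

*Case $\lambda_u>1+\nu$.* The conditions

$$y\ge1/3,\qquad-y/2\le m\le2y,\qquad A\le4y$$

hold before the first round. Under them, (10) gives $y'\ge(\lambda_u-\nu/2)y\ge(1+\nu/2)y$. Then (10) and (11) show that they hold again after the round. At the end, $x_+=m+y\ge y/2$, so the new value of $x_0$ is at least $1-\alpha+\alpha y/4\ge1-e^{-\ell}/2$. For the best pattern, it is at least

$$\frac{\alpha(1+7\nu)^R}{12}=\frac{e^{-\ell}}{144}\Big(\frac{1+7\nu}{1+2\nu}\Big)^R\ge\frac{e^{3\ell}}{144}\ge4.$$

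In both cases the amplitude after the rounds is at most $2^{R+1}$, and the new $x_0$ is at least $1/2$. So (12) holds for the next trial.

**Step 5: the period.** One period consists of a trial for each $u\in U$. Since $J\le H$, this takes $O_\delta(H\ell e^\ell)$ steps, and we pad it to length $T$ with steps of size zero. Every pair is updated, and the schedule does not depend on $\Phi$.

The initial state $a=e_0$ satisfies (12). Each period multiplies $x_0$ by at least $4(1-e^{-\ell}/2)^{|U|}\ge2$. On the good event, the period map therefore has spectral radius at least 2. $\square$

## A.6 The threshold

**Proof of Theorem 4.1.** For the upper bounds, Proposition 3.3 gives $p^*\le(4/\pi+o(1))H^2n^2$ for every $T$. In the first two cases, also apply Proposition 3.1 with

$$k=\lceil\log T+5\log n+3\log\log T\rceil.$$

Then $\chi\to0$ and the failure probability tends to zero. We have $k=O(\log T)$ in the first case and $k\sim\log T$ in the second.

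For the lower bounds, apply Proposition 4.2 with, respectively,

$$\ell=\min\{n,\tfrac13\log T\},\qquad\ell=\log T-\log H-2\log\log T,\qquad\ell=n.$$

In each case $\ell\to\infty$, $\ell\le n$ and $T/(H\ell e^\ell)\to\infty$. Since $\delta$ is arbitrary, $p^*\ge(2-o(1))H^2\omega(\ell)^2$. Lemma 4.1 gives the three stated bounds. $\square$
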